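\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Csys}{C_{\mathrm{sys}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Len}{Len}

\begin{document}

\title{\bf Learning Partially Observed Linear Dynamical Systems\\ at the Minimax Rate in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
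We consider the estimation of the first $T$ Markov parameters of a linear system with $p$ inputs from $N\ll Tp$ outputs of one trajectory. Fattahi showed that an $\ell_1$-regularized estimator has row-wise error at most the larger of a noise term and a floor $R(\log(Tp)/N)^{1/4}$, where $R$ bounds the $\ell_1$-norms of the rows of the Markov matrix. We lower the floor to $R(\log(e+Tp/N)/N)^{1/2}$ whenever $N\ge T\log N$. For arbitrary $T$, the logarithm increases by at most $\log N\log\log N$. We also remove the state dimension, the truncation bias, and the lower bound on $T$. A lower bound shows that both of our terms, including their logarithms, are minimax optimal for each output when $T\log N\le N\ll Tp$. The main step is a restricted singular value inequality for Gaussian block Toeplitz matrices which, in this range, is as strong as the one for matrices with independent entries. It also shows that $O(k\log(eT/k)+k\log k\log\log k)$ consecutive outputs determine every $k$-sparse filter of length $T$, improving the bound $O(k\log^2k\log^2T)$.
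\end{abstract}

\section{Introduction}

Controllers for large networks are designed from models, and these models must often be fitted to data recorded while the network is running. If there are thousands of actuators, one cannot wait until the record is longer than the list of unknown coefficients, as least squares requires. It is therefore important to know how much accuracy a short record can provide.

Fattahi~\cite{F} showed that a short record already provides a great deal. Under a stability assumption, the rows of the Markov matrix have bounded $\ell_1$-norm, and an $\ell_1$-regularized estimator learns them from a number of samples that is poly-logarithmic in the dimension. The error bound of~\cite{F} is the maximum of two terms, each of order $N^{-1/4}$. The first is caused by noise. The second is a floor that remains when the noise is switched off. No lower bound is given there for either term.

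The floor comes from the dependence among the regressors. Each input appears in $T$ consecutive regression vectors, so the design matrix is block Toeplitz. A filter with a narrow pass band sees only a small part of the randomness in the input, and the known guarantees for such matrices are weaker than those for independent samples.\vspace{2mm}

\noindent{\bf Contributions:} We show that this dependence costs only a constant factor once $N\ge T\log N$, and little in general.
\begin{itemize}
\item[-] For the same estimator and inputs as in~\cite{F}, the floor decays as $N^{-1/2}$ (Theorem~\ref{thm:main}). The bound holds for every $T$, has no additive bias, and does not involve the state dimension. It comes with an oracle inequality that gives faster rates for compressible rows.
\item[-] The block Toeplitz design satisfies a restricted singular value inequality whose slack is optimal for $N\ge T\log N$ (Theorem~\ref{thm:rsv}). This is the main technical result. To our knowledge, it also gives the best bound on uniform sparse recovery from consecutive samples of a random convolution (Corollary~\ref{cor:cs}).
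\item[-] For $T\log N\le N\ll Tp$, no estimator can improve our bound for a single output by more than a constant factor, at any noise level (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent{\bf Paper organization:} Section~\ref{sec:related} reviews earlier results and the ideas that we borrow. Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.\vspace{2mm}

\noindent{\bf Notation:} The $i$th row of a matrix $X$ is $X_{i:}$. We write $\|X\|_{2,\infty}=\max_i\|X_{i:}\|_2$, $\|X\|_\infty=\max_i\|X_{i:}\|_1$ and $\|X\|_{1,1}=\sum_i\|X_{i:}\|_1$, and $\|X\|_F$ is the Frobenius norm. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. Logarithms are natural, and $\log_+x=0\vee\log x$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Relative entropy is denoted by $\KL$.

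\section{Related Works}\label{sec:related}

\noindent{\bf System identification:} Finite-sample bounds for least-squares identification of partially observed systems appear in~\cite{OO,SBR,SRD}, and Lee~\cite{Lee} improves them for systems of low order. These results need a number of samples at least linear in the number of inputs. Logarithmic sample sizes were obtained for sparse, fully observed systems in~\cite{FMS}, and for partially observed systems in~\cite{F}. The latter is the closest work to ours, and we know of no later improvement of its bound. Our martingale treatment of the truncation error follows Simchowitz, Boczar and Recht~\cite{SBR}.\vspace{2mm}

\noindent{\bf Regularized estimation:} Rates over $\ell_1$-balls are well understood for designs with independent rows~\cite{RWY,NRWY}. It is also known that a penalty below the usual $\sqrt{\log(Tp)}$ level sharpens the logarithm~\cite{BLT}. Our deterministic analysis is a variant of the standard one in these papers. Bounds for time series designs~\cite{BM} degrade with the peak of the spectral density of the regressors, which is of order $T$ here. The noiseless rate that we attain is the Gelfand width of the $\ell_1$-ball~\cite{GG,FPRU}; see~\cite{KW} for recent lower bounds on non-adaptive randomized methods. Our lower bound combines Fano's inequality with the successive decoding argument of Do Ba, Indyk, Price and Woodruff~\cite{DIPW}, and we claim no novelty for its method.\vspace{2mm}

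\noindent{\bf Structured random matrices:} Krahmer, Mendelson and Rauhut~\cite{KMR} proved that any fixed set of order $k\log^2k\log^2T$ rows of a $T\times T$ random circulant matrix is a restricted isometry of order $k$. A bound of this type already leads to a floor of order $N^{-1/2}$, but with several extra logarithms. Mendelson, Rauhut and Ward~\cite{MRW} obtained uniform recovery from the optimal number $k\log(eT/k)$ of rows when $k\lesssim\sqrt{T/\log T}$. Their rows, like those in~\cite{HPX}, are chosen at random from the whole convolution, so the consecutive outputs of a trajectory are not covered.

Burstein, Iosevich and Krause~\cite{BIK} recently sharpened the restricted isometry bound for randomly sampled Fourier matrices by \emph{entropic descent}. In this method, a single relative entropy potential pays for the approximation of a vector at all amplitude levels. We borrow this device, along with their representation of a vector by a probability distribution. We also use the principle of sample compression~\cite{LW}. What we add is a way to apply these ideas to a Toeplitz matrix, where no rows are sampled. We locate the relevant frequencies at a cost that does not depend on $p$, and we approximate the filter by a randomized descent that exposes only one frequency band of the input per step.

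\section{Problem Statement}\label{sec:problem}

The system is
\begin{align*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\qquad x_0=0,
\end{align*}
with $x_t\in\R^n$, $u_t\in\R^p$ and $y_t\in\R^m$. Throughout, the inputs are i.i.d.\ $\mathcal N(0,\sigma_u^2I)$ and independent of the noise sequence $(w_t,v_t)_t$. Fix $T\ge1$ and $N\ge2$. The Markov matrix and the regression vector are
\begin{align*}
G=\begin{bmatrix}D&CB&\cdots&CA^{T-2}B\end{bmatrix}\in\R^{m\times Tp},\qquad
\bar u_t=\begin{bmatrix}u_t^\top&\cdots&u_{t-T+1}^\top\end{bmatrix}^\top .
\end{align*}
For $t\ge T-1$ we have $y_t=G\bar u_t+\xi_t$, with residual
\begin{align}\label{eq:xi}
\xi_t=v_t+\sum_{\tau=0}^{t-1}CA^\tau w_{t-1-\tau}+\sum_{\tau=T-1}^{t-1}CA^\tau Bu_{t-1-\tau}.
\end{align}
Let $U\in\R^{N\times Tp}$ have rows $\bar u_{T-1}^\top,\dots,\bar u_{T+N-2}^\top$. The estimator of~\cite{F} is any minimizer
\begin{align}\label{eq:lasso}
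\widehat G\in\arg\min_X\ \frac1{2N}\sum_{t=T-1}^{T+N-2}\|y_t-X\bar u_t\|_2^2+\lambda\|X\|_{1,1}.
\end{align}
It is analyzed there under the following assumption.\footnote{The matrix norm is written $\|\cdot\|_1$ in~\cite{F}, where it is used as a bound on absolute row sums.}

\begin{assumption}\label{as}
For some $\Csys\ge1$ and $\rho\in(0,1)$, we have $\|A^\tau\|_\infty\le\Csys\rho^\tau$ for all $\tau\ge0$, and $\|B\|_\infty\vee\|C\|_\infty\vee\|D\|_\infty\le\Csys$. The entries of all $w_t$ and $v_t$ are independent, centered, and sub-Gaussian with parameters $\sigma_w$ and $\sigma_v$. In this case we put $R=2\Csys^3/(1-\rho)$ and $\bar\sigma_w=\Csys^2\sigma_w/(1-\rho)$.
\end{assumption}

\begin{theorem}[Fattahi~\cite{F}, for $\sigma_u=1$]\label{thm:old}
Let Assumption~\ref{as} hold and let $\epsilon>0$. Suppose that $N\gtrsim\log^2(Tp)$ and
\[
T\gtrsim T_0=\frac{\log\log(Nn+Tp)+\log\frac{\Csys}{1-\rho}+\log(\sigma_w+\sigma_v)+\log\frac1\epsilon}{1-\rho}.
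\]
For a suitable $\lambda$, with high probability,
\[
\|G-\widehat G\|_{2,\infty}\lesssim\left[\sqrt{R(\bar\sigma_w+\sigma_v)}\left(\frac{\log(Tpn)}N\right)^{1/4}+\sqrt R\,\epsilon\right]\vee R\left(\frac{\log(Tp)}N\right)^{1/4}.
\]
\end{theorem}

\noindent{\bf Question:} {\it What is the smallest error achievable from $N\ll Tp$ outputs of one trajectory, and does~\eqref{eq:lasso} achieve it?}

\section{Main Results}\label{sec:main}

Our theorem uses the system only through the rows of $G$ and the size of the residual. Fix $\delta\in(0,1/3)$. We call a number $\sigma\ge0$ a \emph{residual level} if the event
\[
\mathcal A=\Big\{\max_{i\le m}\frac1N\sum_{t=T-1}^{T+N-2}\xi_t(i)^2\le\sigma^2\Big\}
\]
has probability at least $1-\delta$. Let $R_k$ be the largest $\ell_1$-norm of a row of $G$ after its $k$ entries of largest magnitude are deleted. Finally, define
\begin{align}\label{eq:L}
\cL=\log\Big(e+\frac{Tp}N\Big)+\log N\cdot\log_+\frac{(T\wedge N)\log N}{N}.
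\end{align}
The second term is zero if $N\ge T\log N$, and it never exceeds $\log N\cdot\log_+\log N$.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ with the following property. Let $R>0$ satisfy $\|G\|_\infty\le R$, let $\sigma$ be a residual level, and put
\[
\cL_1=\log\Big(e+\frac{Tp\,\sigma}{R\sigma_u\sqrt N}\Big)+\log\frac m\delta,\qquad \cL_2=\cL+\log\frac1\delta .
\]
Each of the following statements holds with probability at least $1-3\delta$.
\begin{itemize}
\item[(a)] If $\lambda=K\big(\sigma_u\sigma\sqrt{\cL_1/N}+\sigma_u^2R\cL_2/N\big)$, then
\[
\|G-\widehat G\|_{2,\infty}\lesssim\cE_1\vee\cE_2,\qquad\|G-\widehat G\|_F\lesssim\sqrt m\,(\cE_1\vee\cE_2),
\]
where
\begin{align}\label{eq:E}
\cE_1=\sqrt{\frac{R\sigma}{\sigma_u}}\left(\frac{\cL_1}N\right)^{1/4},\qquad\cE_2=R\left(\frac{\cL_2}N\right)^{1/2}.
\end{align}
\item[(b)] If $\lambda>0$ and $\lambda\ge3\sigma_u\sigma\sqrt{\log(2Tpm/\delta)/N}$, then for all integers $0\le k\le Tp\wedge N/(K\cL_2)$,
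\[
\|G-\widehat G\|_{2,\infty}^2\lesssim\frac{k\lambda^2}{\sigma_u^4}+\frac{\lambda R_k}{\sigma_u^2}+\frac{R_k^2\cL_2}N.
\]
\end{itemize}
\end{theorem}

The next corollary places this result in the setting of Theorem~\ref{thm:old}. Let $H$ be the infinite block Hankel matrix with first block row $[D\ \ CB\ \ CAB\ \cdots]$, and let $\widehat H$ be the one with first block row $[\widehat G\ \ 0\ \cdots]$.

\begin{corollary}\label{cor:stable}
Let Assumption~\ref{as} hold and let $N\ge\log(m/\delta)$. For every $T\ge1$, Theorem~\ref{thm:main} applies with $R=2\Csys^3/(1-\rho)$ and
\[
\sigma=3\big(\sigma_v+\bar\sigma_w+\sigma_uR\rho^{T-1}\big).
\]
On the event of part (a), we also have $\|H-\widehat H\|_F\lesssim\sqrt{Tm}\,\big((\cE_1\vee\cE_2)+R\rho^{T-1}\big)$.
\end{corollary}

Theorem~\ref{thm:main} rests on the following property of the input matrix.

\begin{theorem}[Restricted singular value]\label{thm:rsv}
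There are universal constants $\kappa\in(0,1]$ and $K_0\ge2$ such that, for every $Q\ge K_0\cL$, with probability at least $1-3e^{-Q}$,
\begin{align}\label{eq:rsv}
\frac1N\|U\theta\|_2^2\ge\kappa\sigma_u^2\Big(\|\theta\|_2^2-\frac{2Q}N\|\theta\|_1^2\Big)\qquad\text{for all }\theta\in\R^{Tp}.
\end{align}
\end{theorem}

The corresponding slack in~\cite[Lemma 1]{F} is $\sqrt{\log(Tp)/N}\,\|\theta\|_1^2$. Theorem~\ref{thm:rsv} has the following consequence for sparse filters, which is of interest already for $p=1$.

\begin{corollary}\label{cor:cs}
There is a universal constant $K'$ such that the following holds. If $3\le k\le Tp$ and
\[
N\ge K'k\Big(\log\frac{eTp}k+\log k\log\log k\Big),
\]
then, with probability at least $1-3e^{-N/(10k)}$, every $k$-sparse $g\in\R^{Tp}$ is the unique minimizer of $\|\theta\|_1$ subject to $U\theta=Ug$.
\end{corollary}

Every matrix with this recovery property has $N\gtrsim k\log(eTp/k)$ rows~\cite{FPRU}. Thus Corollary~\ref{cor:cs} is optimal when $\log k\log\log k\lesssim\log(eTp/k)$. It is within a factor $O(\log\log k)$ of optimal for all $k\le(Tp)^{0.99}$.

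Our last result is the lower bound. Let $\cE_1^\circ$ and $\cE_2^\circ$ be given by~\eqref{eq:E}, with $\cL_1$ replaced by its first term and $\cL_2$ replaced by $\log(e+Tp/N)$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $K''$ such that the following holds whenever $Tp\ge K''N$, $R>0$ and $\sigma\ge0$. Consider the finite impulse response systems $y_t=G\bar u_t+v_t$ with $\|G\|_\infty\le R$ and i.i.d.\ noise $v_t\sim\mathcal N(0,\sigma^2I)$. For every estimator $\widetilde G$ based on the inputs and on $y_{T-1},\dots,y_{T+N-2}$, there is such a system for which, with probability at least $1/3$,
\[
\|G-\widetilde G\|_{2,\infty}\ge\frac{\|G-\widetilde G\|_F}{\sqrt m}\gtrsim R\wedge(\cE_1^\circ\vee\cE_2^\circ).
\]
If the estimator also sees $y_0,\dots,y_{T-2}$, the same holds with $N+T-1$ in place of $N$.
\end{theorem}

We now discuss what these results mean. Table~\ref{tab} gives a summary.\vspace{2mm}

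\noindent{\bf Sample complexity:} To push the floor below $\varepsilon$, Theorem~\ref{thm:old} needs $N\gtrsim(R/\varepsilon)^4\log(Tp)$, whereas Theorem~\ref{thm:main} needs $N\gtrsim(R/\varepsilon)^2\cL_2$. The dependence of this requirement on the stability margin thus improves from $(1-\rho)^{-4}$ to $(1-\rho)^{-2}$. The conditions $N\gtrsim\log^2(Tp)$ and $T\gtrsim T_0$ are no longer needed. Truncation contributes a term of order $R\rho^{(T-1)/2}(\cL_1/N)^{1/4}$ to the error. Unlike the term $\sqrt R\,\epsilon$, it vanishes as $N\to\infty$ with $T$ fixed.\vspace{2mm}

\noindent{\bf Estimation error:} The problem~\eqref{eq:lasso} separates over outputs, so take $m=1$ and $\delta=1/10$. For the systems in Theorem~\ref{thm:lower}, a constant multiple of $\sigma$ is a residual level by Markov's inequality, and the zero estimate has error at most $R$. Hence, for $T\log N\le N\le Tp/K''$, the minimax error over this class is of exact order
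\[
R\wedge\left[\sqrt{\frac{R\sigma}{\sigma_u}}\left(\frac1N\log\Big(e+\frac{Tp\,\sigma}{R\sigma_u\sqrt N}\Big)\right)^{1/4}+R\left(\frac1N\log\frac{Tp}N\right)^{1/2}\right].
\]
The condition $T\log N\le N$ can be dropped if $\log(Tp/N)\gtrsim\log N\log\log N$. The exponent $1/4$ in the noise term cannot be improved under Assumption~\ref{as} either, because for $T=R=1$ the systems in Theorem~\ref{thm:lower} satisfy that assumption with $\Csys=1$. Favorable systems are learned faster. If the rows are $k$-sparse and $N\ge Kk\cL_2$, part (b) gives the error $(\sigma/\sigma_u)\sqrt{k\log(2Tpm/\delta)/N}$ without knowledge of $k$ or $R$. For $k=Tp$ this is the least-squares rate up to a logarithm.\vspace{2mm}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
Result&Noise term&Floor&Conditions\\\hline
Fattahi~\cite{F}&$\sqrt{R\sigma}\big(\frac{\log(Tpn)}N\big)^{1/4}+\sqrt R\epsilon$&$R\big(\frac{\log(Tp)}N\big)^{1/4}$&$N\gtrsim\log^2(Tp)$, $T\gtrsim T_0$\\\hline
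Theorem~\ref{thm:main}&$\cE_1^\circ$&$R\big(\frac{\log(e+Tp/N)+\log N\log\log N}N\big)^{1/2}$&$N\ge3$\\\hline
Theorem~\ref{thm:main}&$\cE_1^\circ$&$R\big(\frac{\log(e+Tp/N)}N\big)^{1/2}$&$N\ge T\log N$\\\hline
Lower bound&$\cE_1^\circ$&$R\big(\frac{\log(e+Tp/N)}N\big)^{1/2}$&$Tp\ge K''N$\\\hline
\end{tabular}
\caption{\footnotesize Error for one output, at constant confidence and with $\sigma_u=1$. In the first row $\sigma=\bar\sigma_w+\sigma_v$. The lower bound is capped at $R$.}\label{tab}
\end{table}

\noindent{\bf Role of signal-to-noise ratio:} Theorem~\ref{thm:lower} shows that a floor is unavoidable when $N\ll Tp$, but it matters only for nearly noiseless data. Up to logarithms, the floor in Theorem~\ref{thm:old} dominates as soon as $\sigma/\sigma_u\lesssim R$. The minimax error keeps decreasing with the noise until $\sigma/\sigma_u$ reaches about $R/\sqrt N$.

\section{Conclusions and Future Directions}\label{sec:conclusion}

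When $N\ge T\log N$, one trajectory is as informative about an $\ell_1$-bounded row of the Markov matrix as $N$ independent experiments, and $\ell_1$-regularization attains the minimax rate in high dimensions.

Several questions remain. For $T>N/\log N$, we do not know the smallest possible second term in~\eqref{eq:L}. Our bound for $m$ outputs has an additive $\log m$ in $\cL_1$ that the lower bound lacks. Optimality is proved for the class $\|G\|_\infty\le R$, and not separately for each pair $(\Csys,\rho)$. Finally, the proof of Theorem~\ref{thm:rsv} uses the independence of disjoint frequency bands of a Gaussian input, so binary inputs would need another argument.

\appendix
\section*{Appendix}
\section{Proof of the Main Results}

Dividing inputs and outputs by $\sigma_u$ leaves $G$ unchanged and replaces $(\sigma,\lambda)$ by $(\sigma/\sigma_u,\lambda/\sigma_u^2)$. We therefore take $\sigma_u=1$ from now on. Put $d=Tp$ and $\nu=\sigma/\sqrt N$. For a row index $i$, write
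\[
g=G_{i:}^\top,\qquad\Delta=\widehat G_{i:}^\top-g,\qquad z=\frac1N\sum_{t=T-1}^{T+N-2}\xi_t(i)\,\bar u_t.
\]
Besides Theorem~\ref{thm:rsv}, which is proved in Appendix~\ref{app:rsv}, we need two propositions.

\begin{proposition}[Deterministic guarantee]\label{prop:det}
Let $\lambda,s>0$ and $0\le k\le d$, and assume the following.
\begin{itemize}
\item[1.] $\frac1N\|U\theta\|_2^2\ge\kappa(\|\theta\|_2^2-\|\theta\|_1^2/s)$ for all $\theta$.
\item[2.] $z=z'+z''$ with $\|z'\|_\infty\le\lambda/2$.
\item[3.] The number $a=\|z''\|_2+2\lambda\sqrt k$ is at most $\lambda\sqrt s/6$.
\end{itemize}
Then $\|\Delta\|_2^2\le(4a^2/\kappa^2+8\lambda R_k/\kappa)\vee(128R_k^2/s)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\begin{proposition}[Residual correlations]\label{prop:noise}
If $\sigma>0$, then $\Pb(\mathcal A\cap\{|z_j|>x\})\le2e^{-x^2/(2\nu^2)}$ for every coordinate $j$ and every $x>0$.
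\end{proposition}
\begin{proof}See Appendix~\ref{app:noise}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=288K_0$. If $\sigma=0$, then $z=0$ on $\mathcal A$, and the bounds on $z$ below are trivial. There are three steps.
\begin{enumerate}
\item Apply Theorem~\ref{thm:rsv} with $Q=K_0\cL_2$, noting that $3e^{-Q}\le\delta$. With probability at least $1-\delta$, the first condition of Proposition~\ref{prop:det} holds with $s=N/(2K_0\cL_2)$.
\item For part (a), let $z'$ be $z$ with its entries clipped to $[-\lambda/2,\lambda/2]$. Since $\lambda\ge3\nu\sqrt{\cL_1}$, Proposition~\ref{prop:noise} gives
\[
\E\big[1_{\mathcal A}\|z''\|_2^2\big]\le d\int_0^\infty4x\,e^{-(x+\lambda/2)^2/(2\nu^2)}dx\le4d\nu^2e^{-\cL_1}\le\frac{4R\nu\delta}m.
\]
Hence, with probability at least $1-2\delta$, all rows satisfy $\|z''\|_2^2\le4R\nu\le2R\lambda$. Since $\lambda s\ge144R$, the third condition holds with $k=0$. Proposition~\ref{prop:det} yields $\|\Delta\|_2^2\lesssim R\lambda\asymp\cE_1^2+\cE_2^2$. Summing over the rows gives the Frobenius bound.
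\item For part (b), Proposition~\ref{prop:noise} and a union bound show that $\|z\|_\infty\le\lambda/2$ for all rows, with probability at least $1-2\delta$. Take $z''=0$. The third condition becomes $k\le s/144=N/(K\cL_2)$, and Proposition~\ref{prop:det} gives the claim.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Submultiplicativity gives $\|CA^\tau\|_\infty\le\Csys^2\rho^\tau$ and $\|CA^\tau B\|_\infty\le\Csys^3\rho^\tau$, so $\|G\|_\infty\le R$. By~\eqref{eq:xi}, the vector $\xi=(\xi_t(i))_t\in\R^N$ is a linear image of independent centered variables with sub-Gaussian parameter $1$. The triangle inequality over the terms of~\eqref{eq:xi} bounds the operator norm of this map by
\[
\sigma_v+\sigma_w\sum_{\tau\ge0}\|(CA^\tau)_{i:}\|_2+\sum_{\tau\ge T-1}\|(CA^\tau B)_{i:}\|_2\le\sigma/3.
\]
Thus $\E e^{h^\top\xi}\le e^{\sigma^2\|h\|_2^2/18}$ for all $h\in\R^N$. Averaging over $h\sim\mathcal N(0,\frac9{2\sigma^2}I)$ gives $\E\exp(9\|\xi\|_2^2/(4\sigma^2))\le2^{N/2}$. Therefore $\Pb(\|\xi\|_2^2>N\sigma^2)\le e^{-N}\le\delta/m$, and $\sigma$ is a residual level.

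The block of lag $j$ occurs $j+1$ times in $H$. Consequently,
\[
\|H-\widehat H\|_F^2\le T\|G-\widehat G\|_F^2+m\Csys^6\sum_{j\ge T}(j+1)\rho^{2(j-1)}\le T\|G-\widehat G\|_F^2+TmR^2\rho^{2(T-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
Since $N\le(k\vee N/k)^2$, we have $\cL\lesssim\log(ed/k)+\log k\log\log k+\sqrt{N/k}$. So $Q=N/(10k)$ is at least $K_0\cL$ when $K'$ is large. On the event~\eqref{eq:rsv}, every nonzero $\theta\in\ker U$ and every set $S$ of at most $k$ coordinates satisfy $\|\theta_S\|_1\le\sqrt k\|\theta\|_2\le\|\theta\|_1/\sqrt5$. If $g$ is supported on $S$, then $\|g+\theta\|_1\ge\|g\|_1+\|\theta\|_1-2\|\theta_S\|_1>\|g\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K''=e^{32}$, and write $u$ for the input sequence. We first let $m=1$ and construct priors under which every estimator fails with probability at least $1/2$.

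\emph{A packing.} Let $1\le k\le N$ and $a>0$. Choose $k$ disjoint groups of $q=\lfloor d/k\rfloor$ coordinates. Consider the $q^k$ vectors that have one entry $a$ in each group and zeros elsewhere. At most $2^kq^{k/2}$ of them differ from a given one in fewer than $k/2$ groups. A greedy selection therefore gives a set $\mathcal C$ of at least $(q/4)^{k/2}\ge(d/k)^{k/4}$ such vectors, with pairwise distances at least $a\sqrt k$. Let $\chi$ be uniform on $\mathcal C$. Since $d/k\ge e^{32}$, Fano's inequality shows that every decoder of $\chi$ errs with probability at least $1/2$, provided that
\begin{align}\label{eq:fano}
I(\chi;\text{outputs}\mid u)\le\tfrac k{16}\log(d/k).
\end{align}

\emph{The floor.} Let $k=\lceil32N/\log(d/N)\rceil\le N$ and $a=R/(2k)$. The right side of~\eqref{eq:fano} is then at least $2N$. Let $g^{(0)}$ be uniform on a small Euclidean ball about the origin, and set $g^{(j+1)}=\chi^{(j)}+g^{(j)}/5$, with independent copies $\chi^{(j)}$ of $\chi$. If the ball is small enough, then $\|g^{(j)}\|_1\le R$ and $\|g^{(j)}\|_2\le\frac54a\sqrt k$ for all $j$.

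Let $P=P(u)$ have $N$ orthonormal rows whose span contains the rows of $U$. Let $h_j$ be the differential entropy of $Pg^{(j)}$ given $u$. Then $h_0$ is finite by rotation invariance, and the $h_j$ are bounded above because $\|Pg^{(j)}\|_2\le R$. Moreover,
\[
I(\chi^{(j)};Pg^{(j+1)}\mid u)=h_{j+1}-h_j+N\log5.
\]
Since $\log5<2$, this is at most $2N$ for some $j$. Use the prior $g=g^{(j+1)}$. The outputs depend on $g$ only through $Pg$, so~\eqref{eq:fano} holds for $\chi^{(j)}$. An estimate at distance less than $a\sqrt k/4$ from $g$ is at distance less than $a\sqrt k/2$ from $\chi^{(j)}$, and so identifies it. With probability at least $1/2$, the error is therefore at least $R/(8\sqrt k)\gtrsim R\wedge\cE_2^\circ$.

\emph{The noise term.} Let $\nu>0$, $\ell_0=\log(e+d\nu/R)$ and $k_*=R/(\nu\sqrt{\ell_0})$, so that $\cE_1^\circ=R/\sqrt{k_*}$. If $k_*\ge N$, then $\cE_1^\circ\le\cE_2^\circ$ and nothing more is needed. Otherwise take $k=\lceil k_*\rceil$, $a=R/(4k)$ and $g=\chi$. The information in~\eqref{eq:fano} is at most $\E\|U\chi\|_2^2/(2\sigma^2)\le ka^2/(2\nu^2)$. If $R\le\nu$, then $k=1$ and this is at most $1/32$. If $R>\nu$, then $k\le2R/\nu$, which gives $\ell_0\le2\log(d/k)$, and the information is at most $k\ell_0/32$. In both cases~\eqref{eq:fano} holds. With probability at least $1/2$, the error is at least $a\sqrt k/2\gtrsim R\wedge\cE_1^\circ$.

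\emph{Several outputs.} Draw the rows independently from whichever prior gives the larger error. Given $u$, the other outputs are independent of row $i$ and its output, so each row fails with probability at least $1/2$. Hence at least $m/4$ rows fail with probability at least $1/3$. The same is then true for some fixed $G$ in the support of the prior. We used only that $U$ has $N$ rows, is independent of $G$ and the noise, and satisfies $\E\|U\theta\|_2^2\le N\|\theta\|_2^2$. This proves the last assertion as well.
\end{proof}

\section{Proof of the Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

The optimality condition for row $i$ is $z-U^\top U\Delta/N\in\lambda\,\partial\|\cdot\|_1(g+\Delta)$. Taking the inner product with $\Delta$ gives
\[
\tfrac1N\|U\Delta\|_2^2\le z^\top\Delta+\lambda(\|g\|_1-\|g+\Delta\|_1).
\]
If $S$ indexes the $k$ largest entries of $g$, then
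\[
\|g\|_1-\|g+\Delta\|_1\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2R_k\le2\sqrt k\|\Delta\|_2-\|\Delta\|_1+2R_k.
\]
Together with the second condition, this yields
\[
\tfrac1N\|U\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_1\le a\|\Delta\|_2+2\lambda R_k.
\]
If $\|\Delta\|_1^2\le s\|\Delta\|_2^2/2$, the left side is at least $\frac\kappa2\|\Delta\|_2^2$. The inequality $a\|\Delta\|_2\le\frac\kappa4\|\Delta\|_2^2+a^2/\kappa$ then gives the first bound. Otherwise $\|\Delta\|_2\le\sqrt{2/s}\,\|\Delta\|_1$, and the third condition gives $a\|\Delta\|_2\le\frac\lambda4\|\Delta\|_1$. Hence $\|\Delta\|_1\le8R_k$ and $\|\Delta\|_2^2\le128R_k^2/s$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Let $j$ correspond to lag $\tau\le T-1$ and input channel $l$, so that $Nz_j=\sum_t\xi_t(i)u_{t-\tau}(l)$. Let $\mathcal G_t$ be generated by the whole noise sequence and the inputs up to time $t-\tau$. By~\eqref{eq:xi}, $\xi_t$ involves no input later than $t-T$, so it is $\mathcal G_{t-1}$-measurable. The variable $u_{t-\tau}(l)$ is standard normal and independent of $\mathcal G_{t-1}$. Successive conditioning gives
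\[
\E\exp\Big(\alpha Nz_j-\frac{\alpha^2}2\sum_t\xi_t(i)^2\Big)=1\qquad(\alpha\in\R).
\]
On $\mathcal A$ the sum is at most $N\sigma^2$. Markov's inequality with $\alpha=\pm x/\sigma^2$ proves the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rsv}}\label{app:rsv}

Put $M=\lceil N/2\rceil$ and
\[
\Theta=\{\theta\in\R^d:\ \|\theta\|_1\le1,\ M\|\theta\|_2^2=Q\}.
\]
It suffices to show that $\|U\theta\|_2^2\gtrsim Q$ for all $\theta\in\Theta$, with the stated probability. Indeed, a nonzero vector with $M\|\theta\|_2^2\ge Q\|\theta\|_1^2$ is a multiple of an element of $\Theta$, and for all other vectors the right side of~\eqref{eq:rsv} is nonpositive. Note that $Q\ge\cL\ge1$. The plan is as follows.
\begin{itemize}
\item[1.] We split the input into $M$ frequency bands. A constant share of the energy of each $\theta\in\Theta$ lies on sets of bands that have short descriptions (Lemma~\ref{lem:sets}).
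\item[2.] On one of these sets, we approximate $\theta$ by a vector $\vartheta$ that is computed from a short record and from the input in only a few bands.
\item[3.] The other bands are independent of $\vartheta$, so its response on them is very unlikely to be small (Lemma~\ref{lem:small}). A union bound over records ends the proof.
\end{itemize}

\noindent{\bf Frequency bands.} Extend the inputs to an i.i.d.\ sequence indexed by $\Z$. Since $2M-1\le N$, we may shift time so that the rows of $U$ include $\bar u_t^\top$ for $|t|<M$. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. In this subsection $k,b\in\Z_M$ index the bands $I_k=\frac kM+[-\frac1{2M},\frac1{2M})$ of $\R/\Z$. For $\theta=(\theta_0,\dots,\theta_{T-1})$ with $\theta_\tau\in\R^p$, define
\[
f_\theta(\omega)=\Big\|\sum_\tau\theta_\tau\mathrm e(-\tau\omega)\Big\|_2^2,\qquad|\theta|_k^2=M\int_{I_k}f_\theta.
\]
The function $f_\theta$ is even. Each $|\cdot|_k$ is a seminorm, with $|\theta|_k=|\theta|_{-k}\le\|\theta\|_1$ and $\sum_k|\theta|_k^2=M\|\theta\|_2^2$.

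For $\psi(\omega)=\sum_t\check\psi_t\mathrm e(t\omega)$ in $L^2(\R/\Z)$, let $Y[\psi]=\sum_t\check\psi_t\bar u_t\in\mathbb C^d$. The real and imaginary parts of these vectors are jointly Gaussian. The conjugate of $Y[\psi]$ is $Y[\overline{\psi(-\,\cdot)}]$. For lags $\tau,\tau'$ and channels $l,l'$, Parseval's identity gives
\[
\E\,Y[\psi]_{\tau,l}\overline{Y[\psi']_{\tau',l'}}=1_{\{l=l'\}}\int\psi\overline{\psi'}\,\mathrm e((\tau'-\tau)\omega)\,d\omega,\qquad\text{hence}\qquad\E|Y[\psi]^\top\theta|^2=\int|\psi|^2f_\theta.
\]
For $\cB=-\cB\subseteq\Z_M$, let $I_\cB=\bigcup_{b\in\cB}I_b$, and let $\mathcal F_\cB$ be generated by the vectors $Y[\psi]$ with $\psi$ supported in $I_\cB$. By the formulas above, disjoint symmetric sets $\cB$ give independent $\sigma$-fields.

We test the output against the shifted Fej\'er kernels
\[
\psi_k(\omega)=\frac1{\sqrt M}\sum_{|t|<M}\Big(1-\frac{|t|}M\Big)\mathrm e\big(t(\omega-\tfrac kM)\big)=\frac{\sin^2(\pi M(\omega-k/M))}{M^{3/2}\sin^2(\pi(\omega-k/M))},\qquad Y_k=Y[\psi_k].
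\]
The weights $1-|t|/M$ sum to one on each residue class modulo $M$. Parseval's identity on $\Z_M$ and convexity therefore give
\begin{align}\label{eq:bessel}
\sum_k|Y_k^\top\theta|^2\le\sum_{|t|<M}(\bar u_t^\top\theta)^2\le\|U\theta\|_2^2.
\end{align}
Let $\beta_{kb}=(2\operatorname{dist}(k,b)-1)^{-2}$, where the distance is cyclic. This matrix is symmetric, and all its rows have the same sum $W$, with $1\le W\le1+\pi^2/4<4$. From $2|x|\le|\sin\pi x|\le\pi|x|$ for $|x|\le1/2$, and from $\psi_k\le\sqrt M$, we get
\begin{align}\label{eq:fejer}
\psi_k\ge0.4\sqrt M\ \text{ on }I_k,\qquad0\le\psi_k\le\beta_{kb}\sqrt M\ \text{ on }I_b.
\end{align}
Put $Z_{kb}=Y[\psi_k1_{I_b}]/\beta_{kb}$. This vector is $\mathcal F_{\{b,-b\}}$-measurable, and
\begin{align}\label{eq:Z}
Y_k=\sum_b\beta_{kb}Z_{kb},\qquad\E|Z_{kb}(j)|^2\le1\quad\text{for every coordinate }j.
\end{align}

We also need test vectors that are independent of the input. Let $\zeta=(\zeta_0,\dots,\zeta_{T-1})$ be a centered real Gaussian vector with $\E\zeta_\tau\zeta_{\tau'}^\top=\big(M\int_{I_0}\mathrm e((\tau'-\tau)\omega)d\omega\big)\mathrm{Id}_p$. Its entries have variance one. The vectors $X_k=(\mathrm e(-k\tau/M)\zeta_\tau)_\tau$ satisfy $\E|X_k^\top\theta|^2=|\theta|_k^2$.

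Suppose that a centered complex variable $\Xi$ has jointly Gaussian real and imaginary parts, and $\E|\Xi|^2=1$. Then $|\Xi|^2$ is a convex combination of two squared standard normals. Hence $\E|\Xi|^4\le3$, and the inequalities of H\"older, Paley--Zygmund and Jensen give
\begin{align}\label{eq:gauss}
\E|\Xi|\ge1/\sqrt3,\qquad\Pb(|\Xi|\ge1/2)\ge3/16,\qquad\E e^{|\Xi|^2/4}\le\sqrt2.
\end{align}

\begin{lemma}[Small-ball bound]\label{lem:small}
Fix $\vartheta\in\R^d$, $\eta>0$, a symmetric set $\cB$, and a nonempty set $J\subseteq\Z_M\setminus\cB$ on which $|\vartheta|_k\ge\eta$. For every $\varepsilon>0$,
\[
\Pb\big(|Y_k^\top\vartheta|\le\varepsilon\eta\text{ for all }k\in J\ \big|\ \mathcal F_\cB\big)\le(120\varepsilon)^{|J|/200}.
\]
\end{lemma}
\begin{proof}
We may assume $120\varepsilon\le1$. Given $\mathcal F_\cB$, the vector $(Y_k^\top\vartheta)_{k\in J}$ is Gaussian in $\mathbb C^J=\R^{2|J|}$. For $a\in\mathbb C^J$, let $h_a(\omega)=\frac12\sum_k(a_k\psi_k(\omega)+\bar a_k\psi_k(-\omega))$. The conditional variance of $\operatorname{Re}\sum_ka_kY_k^\top\vartheta=Y[h_a]^\top\vartheta$ is
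\[
\int_{I_\cB^c}|h_a|^2f_\vartheta\ \ge\ \Sigma(a):=\int|h_a|^2\tilde f,\qquad\text{where}\quad\tilde f=\sum_{b\in J\cup(-J)}\frac{\eta^2}{|\vartheta|_b^2}f_\vartheta1_{I_b}.
\]
The function $\tilde f$ is even almost everywhere and has mass $\eta^2/M$ on each band in $J\cup(-J)$. By~\eqref{eq:fejer}, the real quadratic form $\Sigma$ satisfies
\[
\operatorname{tr}\Sigma=\sum_{k\in J}\int\psi_k^2\tilde f\ge0.16\,\eta^2|J|,\qquad
\Sigma(a)\le\int\Big|\sum_ka_k\psi_k\Big|^2\tilde f\le\eta^2\sum_b\Big(\sum_k\beta_{kb}|a_k|\Big)^2\le16\eta^2\|a\|_2^2.
\]
If $r$ eigenvalues of $\Sigma$ are at least $\eta^2/25$, then $0.16|J|\le16r+2|J|/25$, so $r\ge|J|/200$. The conditional covariance dominates $\Sigma$, so it also has $r$ eigenvalues of at least $\eta^2/25$.

Project onto the corresponding eigenvectors. The projection has density at most $(25/(2\pi\eta^2))^{r/2}$. On the event in question it lies in a ball of radius $\varepsilon\eta\sqrt{|J|}$, whose volume is at most $(2\pi e\varepsilon^2\eta^2|J|/r)^{r/2}$. The probability is thus at most $(5000e\,\varepsilon^2)^{r/2}\le(120\varepsilon)^{|J|/200}$.
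\end{proof}

\noindent{\bf One step of descent.} For a probability vector $\pi$ on $\{1,\dots,r\}\times\{\pm1\}$ and $h\in\R^r$, put
\[
\bar\pi_j=\pi(j,1)-\pi(j,-1),\qquad\pi[h]=\sum_j\big(\pi(j,1)+\pi(j,-1)\big)h_j.
\]
Let $\pi_0$ be uniform, and let $\cK(r,L)=\{\pi:\KL(\pi\|\pi_0)\le L\}$. Part (a) below is essentially~\cite[Lemma 2.3]{BIK}. Part (b) is a step of entropic mirror descent~\cite{BT}, clipped to allow unbounded directions.

\begin{lemma}\label{lem:step}
(a) If $\phi\in\R^r$ satisfies $\|\phi\|_1\le1$ and $\log(1+2r\|\phi\|_2^2)\le L$, then $\phi=\bar\mu$ for some $\mu\in\cK(r,L)$.

(b) There is a measurable rule that takes a strictly positive $\pi\in\cK(r,L)$ and a direction $x\in\R^r$, and returns a strictly positive $\pi^+\in\cK(r,L)$, such that for all $\mu\in\cK(r,L)$,
\[
\KL(\mu\|\pi)-\KL(\mu\|\pi^+)\ge x^\top(\bar\mu-\bar\pi)-\mu[x^2]-\pi[x^2].
\]
Here $x^2$ is the entrywise square.
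\end{lemma}
\begin{proof}
(a) Take $\mu(j,\pm1)=(0\vee\pm\phi_j)+(1-\|\phi\|_1)/(2r)$. Jensen's inequality gives
\[
\KL(\mu\|\pi_0)\le\log\Big(2r\sum\mu^2\Big)=\log\big(2r\|\phi\|_2^2+1-\|\phi\|_1^2\big).
\]
(b) Let $\pi'(j,\pm1)$ be proportional to $\pi(j,\pm1)\exp(1\wedge\pm x_j)$. For real $y$ we have $1\wedge y\ge y-y^2$ and $e^{1\wedge y}\le1+y+y^2$. These give the inequality with $\pi'$ in place of $\pi^+$. Let $\pi^+$ minimize $\KL(\cdot\|\pi')$ over the compact convex set $\cK(r,L)$. The Pythagorean inequality~\cite{Cs} states that $\KL(\mu\|\pi')\ge\KL(\mu\|\pi^+)+\KL(\pi^+\|\pi')$ for all $\mu$ in this set, which proves the inequality for $\pi^+$. Taking $\mu=\pi_0$ shows that $\pi^+$ is strictly positive.
\end{proof}

\noindent{\bf Locating the energy.} The second term of $\cL$ is needed only in the next lemma.

\begin{lemma}\label{lem:sets}
There are a universal constant $K_1$ and a deterministic function $\len$ from subsets of $\Z_M$ to $[0,\infty]$, with $\sum_S2^{-\len(S)}\le1$, such that the following holds. For each $\theta\in\Theta$ there are disjoint sets $S_0,S_1,\ldots\subseteq\Z_M$ with
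\begin{itemize}
\item[(i)] $|\theta|_k\ge2^{-\ell}$ for $k\in S_\ell$, and $\sum_\ell4^{-\ell}|S_\ell|\ge Q/128$;
\item[(ii)] $\sum_\ell4^{-\ell}\len(S_\ell)\le K_1Q$;
\item[(iii)] $Q+\len(S_\ell)\le K_1|S_\ell|$ whenever $S_\ell\ne\emptyset$.
\end{itemize}
Only $Q\ge\cL$ is used, so $K_1$ does not depend on $K_0$.
\end{lemma}
\begin{proof}
\emph{Reduction to one short filter.} Let $r=T\wedge M$, and define $\phi\in\R^r$ by
\[
\phi_j=\frac1{20}\sum_{\tau\equiv j\ (\mathrm{mod}\ M)}\theta_\tau^\top\zeta_\tau\quad(0\le j<r),\qquad\text{so that}\qquad\hat\phi_k:=\sum_j\phi_j\mathrm e(-kj/M)=\frac{X_k^\top\theta}{20}.
\]
Let $\Omega=\{k:|\hat\phi_k|\ge|\theta|_k/40\}$. The variable $\sum_{k\in\Omega}|\theta|_k^2$ lies in $[0,Q]$, and by~\eqref{eq:gauss} its mean is at least $3Q/16$. It is therefore at least $Q/16$ with probability at least $1/8$. Also $\E\|\phi\|_1\le1/20$ and $\E\sum_k|\hat\phi_k|^2=Q/400$. By Markov's inequality we can fix a realization with
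\[
\|\phi\|_1\le1,\qquad M\|\phi\|_2^2=\sum_k|\hat\phi_k|^2\le Q,\qquad\sum_{k\in\Omega}|\theta|_k^2\ge Q/16.
\]
The sets $S_\ell=\{k\in\Omega:2^{-\ell}\le|\theta|_k<2^{1-\ell}\}$ then satisfy $\sum_\ell4^{-\ell}|S_\ell|\ge Q/64$.

By Lemma~\ref{lem:step}(a), $\phi=\bar\mu$ for some $\mu\in\cK(r,L')$, where $L'=\log(1+2rQ/M)$. Put $\varrho=(T\wedge N)(\log N)/N$ and $y=Q/\log N$. Since $Q\ge\cL$, we have $y\ge\log_+\varrho$, and hence
\begin{align}\label{eq:Lprime}
L'\le\log(1+4\varrho y)\le\log_+\varrho+4y\le5Q/\log N.
\end{align}

\emph{Descent.} Let $\mathcal V$ consist of the at most $4M$ vectors $\pm(\cos(2\pi kj/M))_j$ and $\pm(\sin(2\pi kj/M))_j$. Start from $\pi=\pi_0$ and run stages $\ell=0,1,\dots$, with tolerances $\eta_\ell=2^{-\ell}/200$. In stage $\ell$, as long as some $v\in\mathcal V$ has $v^\top(\phi-\bar\pi)>\eta_\ell$, apply Lemma~\ref{lem:step}(b) with $x=\eta_\ell v/4$. Each such step lowers $\KL(\mu\|\pi)$ by at least $\eta_\ell^2/8$. If stage $\ell$ has $q_\ell$ steps, it follows that $\sum_\ell\eta_\ell^2q_\ell\le8L'$.

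At the end of stage $\ell$, all Fourier coefficients of $\phi-\bar\pi$ have modulus at most $2\eta_\ell$. Let $\Gamma_\ell$ be the set of $k$ at which the Fourier coefficient of $\bar\pi$ has modulus at least $3\eta_\ell$. Since $|\hat\phi_k|\ge5\eta_\ell$ on $S_\ell$,
\[
S_\ell\subseteq\Gamma_\ell\subseteq\{k:|\hat\phi_k|\ge\eta_\ell\},\qquad\text{and so}\qquad\sum_\ell\eta_\ell^2|\Gamma_\ell|\le\frac43\sum_k|\hat\phi_k|^2\le\frac43Q.
\]

\emph{Coding.} Encode $S_\ell$ by a binary string with three parts: the numbers $\ell,q_0,\dots,q_\ell$ in unary; the chosen elements of $\mathcal V$, with $\lceil\log_24M\rceil$ bits each; and one membership bit for each element of $\Gamma_\ell$. The first two parts determine $\Gamma_\ell$, because the updates can be replayed without knowing $\theta$ or $\phi$. The strings of this format thus form a prefix-free set that does not depend on $\theta$. Let $\len(S)$ be the length of the shortest one that decodes to $S$, or $\infty$ if there is none. Kraft's inequality gives $\sum_S2^{-\len(S)}\le1$. The string with $\ell=q_0=0$ shows that $\len(\emptyset)=2$.

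With $\bar q_\ell=q_0+\dots+q_\ell$, we have $\len(S_\ell)\lesssim\ell+1+\bar q_\ell\log N+|\Gamma_\ell|$ and $\sum_\ell4^{-\ell}\bar q_\ell=\frac43\sum_\ell4^{-\ell}q_\ell\lesssim L'$. By~\eqref{eq:Lprime}, there is a universal $c_1$ such that
\[
\sum_\ell4^{-\ell}\big(Q+\len(S_\ell)\big)\le c_1Q.
\]
Let $K_1=128c_1$, and replace each $S_\ell$ that violates (iii) by the empty set. This lowers $\sum_\ell4^{-\ell}|S_\ell|$ by at most $Q/128$ and increases no code length. All three properties follow.
\end{proof}

\noindent{\bf Size of the update directions.} Put $L=\log(1+2dQ/M)$ and $\cK=\cK(d,L)$. Since $L\le\cL+\log(4Q)$ and $Q\ge K_0\cL\ge K_0$,
\begin{align}\label{eq:LQ}
L/Q\le(1+\log(4K_0))/K_0.
\end{align}
We take $K_0$ large enough that $L\le Q$. For nonempty $S\subseteq\Z_M$, define $E(S)\in\R^d$ by
\[
E_j(S)=\frac1{|S|}\sum_{k\in S}\sum_b\beta_{kb}|Z_{kb}(j)|^2.
\]

\begin{lemma}\label{lem:energy}
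Let $V=1+32(1+2K_1)$. With probability at least $1-e^{-Q}$, we have $\pi[E(S)]\le V-1$ for all $\pi\in\cK$ and all $S$ with $Q+\len(S)\le K_1|S|$.
\end{lemma}
\begin{proof}
Group the terms of $|S|E_j(S)$ according to the pair $\{b,-b\}$. The groups are independent. Let $F$ be the sum over one group, and let $w\le8$ be the total of its weights $\beta_{kb}$. By~\eqref{eq:Z}, \eqref{eq:gauss} and convexity, $\E e^{F/(4w)}\le\sqrt2$. Jensen's inequality then gives $\E e^{F/32}\le2^{w/16}$. The weights of all groups add up to $W|S|$, so $\E e^{|S|E_j(S)/32}\le e^{|S|}$.

By Markov's inequality and $\sum_Se^{-\len(S)}\le1$, with probability at least $1-e^{-Q}$ all nonempty $S$ satisfy
\[
\log\frac1d\sum_je^{|S|E_j(S)/32}\le|S|+Q+\len(S).
\]
Now use the variational inequality $\pi[h]\le\KL(\pi\|\pi_0)+\log\pi_0[e^h]$. For $\pi$ and $S$ as in the statement, it gives $|S|\,\pi[E(S)]/32\le L+|S|+Q+\len(S)\le(1+2K_1)|S|$.
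\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsv}]
We fix the constants in the following order. Let $K_2=1024(5+2K_1)$. Choose $\varepsilon\in(0,1/960)$ so that $2(960\varepsilon)^{1/800}\le e^{-K_2}$. Finally, using~\eqref{eq:LQ}, choose $K_0$ so large that
\begin{align}\label{eq:K0}
1536\,VL/\varepsilon^2\le2^{-13}Q.
\end{align}
Let $\mathcal D$ be the event that the conclusion of Lemma~\ref{lem:energy} holds and some $\theta\in\Theta$ has $\|U\theta\|_2^2\le\varepsilon^2Q/1024$. It remains to prove that $\Pb(\mathcal D)\le2e^{-Q}$.

\emph{Step 1: records.} We introduce auxiliary random variables, independent of each other and of the input. For each step $s=1,2,\dots$ they consist of a copy $(X_k^{(s)})_k$ of $(X_k)_k$, a uniform variable on $[0,1]$, and an offset $r_s\in\Z_M$ with $\Pb(r_s=r)=\beta_{0r}/W$.

An \emph{update of level $\ell$ on a nonempty set $S$}, with phases $\alpha,\alpha'\in\{\pm1,\pm\mathrm i\}$, is the following operation at step $s$. Use the uniform variable to select $k_s$ uniformly from $S$, and put $b_s=k_s+r_s$. Then apply Lemma~\ref{lem:step}(b) in $\cK$ with
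\[
x=\gamma_\ell\operatorname{Re}\big(\alpha Z_{k_sb_s}+\alpha'X^{(s)}_{k_s}\big),\qquad\gamma_\ell=\frac{\varepsilon2^{-\ell}}{48V}.
\]

A \emph{record} is a deterministic list. It contains a level $\ell$, sets $S_0,\dots,S_\ell$, counts $q_0,\dots,q_\ell$ with $q_j=0$ when $S_j=\emptyset$, and a pair of phases for each of the $\bar q_\ell=q_0+\dots+q_\ell$ steps. Its length is
\[
\Len=2(\ell+1)+\sum_{j\le\ell}\len(S_j)+5\bar q_\ell.
\]
There are $16$ phase pairs per step, so the sum of $2^{-\Len}$ over all records is at most $\sum_\ell4^{-(\ell+1)}2^{\ell+1}=1$. Call a record \emph{short} if $Q+\Len\le K_2|S_\ell|$.

To replay a record, start from $\pi_0$ and, for $j=0,\dots,\ell$, perform $q_j$ updates of level $j$ on $S_j$ with the listed phases. Let $\vartheta$ be the final value of $\bar\pi$, and let $\cB=\{\pm b_s:s\le\bar q_\ell\}$. Say that the record \emph{succeeds} if there is a set $J\subseteq S_\ell\setminus\cB$ such that
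\begin{align}\label{eq:succeed}
|J|\ge|S_\ell|/4,\qquad\text{and}\qquad|\vartheta|_k\ge2^{-\ell-1},\quad|Y_k^\top\vartheta|\le4\varepsilon2^{-\ell}\quad\text{for all }k\in J.
\end{align}

\emph{Step 2: short records rarely succeed.} Fix a short record and condition on the auxiliary variables. Then $\cB$ is fixed and $\vartheta$ is $\mathcal F_\cB$-measurable. Condition also on $\mathcal F_\cB$. Apply Lemma~\ref{lem:small}, with $\eta=2^{-\ell-1}$ and $8\varepsilon$ in place of $\varepsilon$, to each $J\subseteq S_\ell\setminus\cB$ that meets the first two requirements of~\eqref{eq:succeed}. The record succeeds with probability at most
\[
2^{|S_\ell|}(960\varepsilon)^{|S_\ell|/800}\le e^{-K_2|S_\ell|}\le e^{-Q}2^{-\Len}.
\]
Summing over records, we obtain
\begin{align}\label{eq:union}
\Pb(\text{some short record succeeds})\le e^{-Q}.
\end{align}

\emph{Step 3: approximating a bad vector.} Fix an input in $\mathcal D$ and a corresponding $\theta$. In this step and the next, only the auxiliary variables are random. Take the sets $S_\ell$ from Lemma~\ref{lem:sets}, and write $\theta=\bar\mu$ with $\mu\in\cK$, by Lemma~\ref{lem:step}(a). Start from $\pi_0$ and run stages $\ell=0,1,\dots$, skipping those with $S_\ell=\emptyset$. In stage $\ell$, perform updates of level $\ell$ on $S_\ell$ as long as the current error $\Delta=\theta-\bar\pi$ satisfies
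\begin{align}\label{eq:running}
\frac1{|S_\ell|}\sum_{k\in S_\ell}\big(|Y_k^\top\Delta|+|\Delta|_k\big)>\varepsilon2^{-\ell}.
\end{align}
At each step, choose the phases after seeing the auxiliary variables of that step, so that
\[
x^\top\Delta\ge\frac{\gamma_\ell}{\sqrt2}\Big(|Z_{k_sb_s}^\top\Delta|+|(X_{k_s}^{(s)})^\top\Delta|\Big).
\]

Condition on the earlier steps and on $k_s=k$. By~\eqref{eq:Z}, the first modulus has mean $W^{-1}\sum_b\beta_{kb}|Z_{kb}^\top\Delta|\ge|Y_k^\top\Delta|/4$. By~\eqref{eq:gauss}, the second has mean at least $|\Delta|_k/\sqrt3$. Averaging over $k$ and using~\eqref{eq:running}, we find that $x^\top\Delta$ has conditional mean at least $\gamma_\ell\varepsilon2^{-\ell}/6$ given the earlier steps.

The conditional mean of $x_j^2$ is at most $2\gamma_\ell^2(E_j(S_\ell)+1)$. By Lemma~\ref{lem:sets}(iii) and Lemma~\ref{lem:energy}, that of $\mu[x^2]+\pi[x^2]$ is at most $4V\gamma_\ell^2$. So each step lowers $\KL(\mu\|\pi)$, in conditional expectation, by at least
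\[
\frac{\gamma_\ell\varepsilon2^{-\ell}}6-4V\gamma_\ell^2=\frac{\varepsilon^24^{-\ell}}{576V}.
\]
This potential is nonnegative and starts at no more than $L$. Let $q_\ell$ be the number of steps in stage $\ell$. Summing over steps and using monotone convergence gives $\E\sum_\ell4^{-\ell}q_\ell\le576VL/\varepsilon^2$. In particular, every stage ends almost surely. By Markov's inequality and~\eqref{eq:K0}, with probability at least $1/2$,
\begin{align}\label{eq:budget}
\sum_\ell4^{-\ell}\bar q_\ell=\frac43\sum_\ell4^{-\ell}q_\ell\le2^{-13}Q.
\end{align}

\emph{Step 4: choosing a level.} Assume~\eqref{eq:budget}. Let $\Len_\ell$ be the length of the record formed by stages $0,\dots,\ell$ of this run. Lemma~\ref{lem:sets}(ii) and $Q\ge1$ give
\[
\sum_\ell4^{-\ell}(Q+\Len_\ell)\le\tfrac43Q+\tfrac{32}9+\tfrac43K_1Q+5\cdot2^{-13}Q\le(5+2K_1)Q.
\]
The sets $S_\ell$ are disjoint. By~\eqref{eq:bessel}, \eqref{eq:budget} and Lemma~\ref{lem:sets}(i),
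\[
\sum_\ell4^{-\ell}\Big(8\bar q_\ell+\frac{Q+\Len_\ell}{K_2}+\frac{4^\ell}{\varepsilon^2}\sum_{k\in S_\ell}|Y_k^\top\theta|^2\Big)\le\frac{3Q}{1024}<\sum_\ell4^{-\ell}|S_\ell|.
\]
Hence, for some $\ell$, the expression in parentheses is less than $|S_\ell|$. For this level, $S_\ell$ is nonempty, the record is short, and $|\cB|\le2\bar q_\ell\le|S_\ell|/4$. Also, the Cauchy--Schwarz inequality gives $\sum_{k\in S_\ell}|Y_k^\top\theta|\le\varepsilon2^{-\ell}|S_\ell|$.

Replaying this record returns the value $\vartheta$ of $\bar\pi$ at the end of stage $\ell$, when~\eqref{eq:running} fails. Therefore
\[
\sum_{k\in S_\ell}\big(|Y_k^\top\vartheta|+|\theta-\vartheta|_k\big)\le2\varepsilon2^{-\ell}|S_\ell|.
\]
At least half of the summands are at most $4\varepsilon2^{-\ell}$. For these $k$ we have $|Y_k^\top\vartheta|\le4\varepsilon2^{-\ell}$ and $|\vartheta|_k\ge(1-4\varepsilon)2^{-\ell}\ge2^{-\ell-1}$. Removing the elements of $\cB$ leaves a set $J$ that satisfies~\eqref{eq:succeed}.

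We have shown that, for every input in $\mathcal D$, some short record succeeds with conditional probability at least $1/2$. Fubini's theorem and~\eqref{eq:union} give $\Pb(\mathcal D)\le2e^{-Q}$. Together with Lemma~\ref{lem:energy}, this proves~\eqref{eq:rsv} with $\kappa=\varepsilon^2/2048$.
\end{proof}

\end{document}
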